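\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf An Elementary Error Analysis for Gradient Estimation by Simultaneous Perturbation and Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borkar, Dwaracherla and Sahasrabudhe estimate a sparse gradient by averaging simultaneous perturbations and then minimizing an $l_1$ norm. Their error bound rests on a recovery theorem for Gaussian matrices, whose proof needs Gordon's comparison inequality and Gaussian concentration of measure. We give a self-contained proof that replaces these tools by a union bound over the faces of one polyhedral cone. The algorithm and the numbers of measurements and function evaluations are unchanged, constants included.

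\medskip
\noindent{\it Keywords:} Sparse gradients; Simultaneous perturbation; $l_1$-minimization; Polyhedral cones; Smallest singular value.
\end{abstract}

\section{Introduction}

In optimization and learning one often needs the gradient of a function $f:\R^n\to\R$ whose values are costly to obtain. Finite differences require $n+1$ values. For gradients with only $s\ll n$ nonzero entries, Borkar, Dwaracherla and Sahasrabudhe \cite{BDS} proposed another scheme. They approximate $A\nabla f$, where $A$ is a Gaussian matrix with $m\approx 2s\log(en/s)$ rows, by Spall's Simultaneous Perturbation (SP) \cite{Spall}. They then recover $\nabla f$ by $l_1$-minimization. Their main result, Theorem 2.3 of \cite{BDS}, bounds the error of this scheme.

The proof in \cite{BDS} controls the SP error by Hoeffding's inequality and quotes Theorem 9.20 of \cite{FR} for the recovery. The difficulty lies in the quoted theorem. Its proof, in the line of \cite{RV,Stojnic,CRPW}, combines Gordon's min-max comparison inequality \cite{Gordon}, concentration for Lipschitz functions of Gaussian vectors, and an estimate of a Gaussian width. The recent text \cite{BSS} also takes Gordon's route to sparse recovery. The familiar elementary alternatives do not give the same theorem. Restricted isometry arguments \cite{BDDW} lose a constant factor in $m$, and the dual certificate of \cite{CR} needs $\log n$ in place of $\log(en/s)$. Later work on sparse gradients \cite{ZORO,GraCe} analyzes different estimators.

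Our proof starts from the following observation. One has to bound $\|Ah\|$ from below over the unit vectors $h$ of a polyhedral cone. A minimizing $h$ lies in some face, and it is a least singular vector of $A$ on the span of that face. So each face offers only two candidates, $h$ and $-h$. Rotation invariance gives the probability that a candidate passes the first-order optimality test, and we add up these probabilities. No comparison inequality, concentration of measure theorem or covering argument is needed.

Several ingredients are known. The reduction to a cone and the choice of a point in its polar are standard \cite{Stojnic,CRPW}. Reducing cone-constrained eigenvalue problems to faces goes back at least to Seeger and Torki \cite{ST}. Our weights on faces are the products of internal and external angles used for noiseless recovery in \cite{DT,ALMT}. The first step of Lemma~\ref{weights} reproves one direction of an identity of McCoy and Tropp \cite[Proposition 4.6]{MT}, and Lemma~\ref{subspace} is a variant of Silverstein's reduction to chi-square variables \cite{Sil}. The closest relative of our key step, Lemma~\ref{faces}, is the tube formula of Amelunxen and B\"urgisser \cite{AB}. It bounds the tail of a condition number through the same weights, using Riemannian geometry on the Grassmannian; see \cite{AL} for a comparison with Gordon's method. We know of no earlier statement of Lemma~\ref{faces}.

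Section~\ref{CS} treats recovery and section~\ref{SP} treats the SP error. The main result is in section~\ref{Main}, and section~\ref{App} notes two consequences.

Throughout, $\|\cdot\|$ is the Euclidean norm, and $h_L$ is the orthogonal projection of $h$ on a subspace $L$. A Gaussian matrix or vector has independent $N(0,1)$ entries. We write $A$ for an $m\times n$ Gaussian matrix with rows $a_i$, and $\xi$ for a Gaussian vector in $\R^n$.

\section{Gradient Estimation: A Union Bound over Faces}

Fix a point $x$ at which $g=\nabla f(x)$ is $s$-sparse, i.e., has at most $s$ nonzero entries, where $1\le s\le n$. Fix $\tau>0$ and $0<\epsilon<1$. As in \cite{BDS}, assume that
\begin{equation}\label{mbound}
\frac{m^2}{m+1}\ge 2s\left(\sqrt{\log(en/s)}+\sqrt{\frac{\log(1/\epsilon)}{s}}+\frac{\tau}{\sqrt s}\right)^2 .
\end{equation}
Put $w=\sqrt{2s\log(en/s)}$ and $\alpha=\sqrt{2\log(1/\epsilon)/m}$. We use only the following consequence of \eqref{mbound}, which also shows that $\alpha<1$:
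\begin{equation}\label{short}
w+\sqrt2\,\tau<(1-\alpha)\sqrt m .
\end{equation}

\subsection{Compressive Sensing}\label{CS}

Choose a set $S$ of $s$ indices containing the support of $g$, and signs $\sigma_j=\pm1$ with $\sigma_jg_j=|g_j|$ for $j\in S$. Consider the polyhedral cone and its polar
\[
D=\Big\{h:\ \sum_{j\in S}\sigma_jh_j+\sum_{j\notin S}|h_j|\le0\Big\},\qquad
D^\circ=\{q:\ \langle q,h\rangle\le0\text{ for all }h\in D\}.
\]
The expression defining $D$ is at most $\|g+h\|_1-\|g\|_1$. Hence
\begin{equation}\label{descent}
\|z\|_1\le\|g\|_1\quad\Longrightarrow\quad z-g\in D .
\end{equation}
For a nonzero closed cone or subspace $T$, let $\mu(A,T)=\min\{\|Ah\|:h\in T,\ \|h\|=1\}$. Our aim is the following bound.

\begin{theorem}\label{recovery}
Under \eqref{mbound}, $P(\mu(A,D)<\tau)\le4\epsilon/\alpha$.
\end{theorem}

\begin{defi}[Faces and weights]
Write $D$ as a finite system of homogeneous linear inequalities, and group its points according to which inequalities are tight. The resulting classes are the (open) faces of $D$. Each face $F$ is invariant under positive scaling and is open in its span $L$. Its weight is
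\[
\pi_F=P(\xi_L\in F)\,P(\xi_{L^\perp}\in D^\circ).
\]
\end{defi}

By rotation invariance, $p_d=P(\mu(A,L)<\tau)$ is the same for all subspaces $L$ of dimension $d\ge1$. Set $p_0=0$. The first lemma passes from the cone to subspaces.

\begin{lemma}\label{faces}
$\displaystyle P(\mu(A,D)<\tau)\le2\sum_F\pi_F\,p_{\dim F}$.
\end{lemma}

\begin{proof}
To remove the kernel of $A$, let $H$ be $A$ with the rows of $\nu B$ appended, where $\nu>0$ and $B$ is an independent $n\times n$ Gaussian matrix. Then $H$ is almost surely injective and $\|Hh\|\ge\|Ah\|$ for all $h$. Since $\mu(H,D)\downarrow\mu(A,D)$ as $\nu\downarrow0$, it suffices to bound $P(\mu(H,D)<\tau)$.

Let the unit vector $h$ attain $\mu=\mu(H,D)$. Let $F$ be its face and $L$ the span of $F$. The form $Q(z)=\|Hz\|^2-\mu^2\|z\|^2$ is nonnegative on $D$, and
\[
Q(h+\theta z)=-2\theta\langle q,z\rangle+\theta^2Q(z),\qquad q=\mu^2h-H^THh .
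\]
Taking $z\in D$ and $\theta\downarrow0$ gives $q\in D^\circ$. Taking $z\in L$ and small $\theta$ of either sign gives $q\perp L$, and then $Q\ge0$ on $L$. Thus $h$ also attains $\mu(H,L)$, and $q=-(H^THh)_{L^\perp}$. If $\mu<\tau$, we conclude that
\[
\text{(i) }\mu(H,L)<\tau,\qquad\text{(ii) }h\in F,\qquad\text{(iii) }-(H^THh)_{L^\perp}\in D^\circ .
\]

Now fix a face $F\ne\{0\}$ with span $L$. The singular values of $H|_L$ are almost surely distinct, since the discriminant of its Gram matrix is a nonzero polynomial in its entries. So exactly two opposite unit vectors attain $\mu(H,L)$. Let $h$ be one of them, chosen by a fair coin.

Event (i) has probability at most $p_{\dim F}$. Rotations of $L$ preserve both the law of $H|_L$ and event (i). Hence, given (i), $h$ is uniform on the unit sphere of $L$, and (ii) has probability $P(\xi_L\in F)$.

Next condition on $H|_L$ and the coin. This determines (i), (ii) and the nonzero vector $Hh$. The $L^\perp$-components of the rows of $H$ remain independent centered isotropic normal vectors. The vector in (iii) is a fixed nontrivial linear combination of them, so it is distributed as a positive multiple of $\xi_{L^\perp}$. Thus (iii) has conditional probability $P(\xi_{L^\perp}\in D^\circ)$.

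Therefore $h$ satisfies (i)--(iii) with probability at most $\pi_Fp_{\dim F}$, and so does $-h$. Sum over both signs and all faces.
\end{proof}

It remains to estimate the weights and the numbers $p_d$. Both estimates are Gaussian integrals.

\begin{lemma}\label{weights}
For $\rho>1$, $\displaystyle\sum_F\pi_F\,\rho^{\dim F}\le e^{(\rho^2-1)w^2/2}$.
\end{lemma}

\begin{proof}
Let $E_F$ be the event $\{\xi_L\in F,\ \xi_{L^\perp}\in D^\circ\}$. On $E_F$, every $q\in D^\circ$ has $\langle\xi_L,q\rangle\le0$, so
\[
\|\xi-q\|^2\ge\|\xi_L\|^2+\|\xi_{L^\perp}-q\|^2 .
\]
Thus $\xi_{L^\perp}$ is the unique point of $D^\circ$ nearest to $\xi$, and $\|\xi_L\|=\dist(\xi,D^\circ)$. This nearest point determines $\xi_L$ and hence $F$, so the events $E_F$ are disjoint.

Put $\theta=1-\rho^{-2}$. Rescaling the integral over $F$ by $\rho$ gives $E[e^{\theta\|\xi_L\|^2/2}1_{E_F}]=\pi_F\rho^{\dim F}$. So the sum in the lemma is at most $Ee^{\theta\dist(\xi,D^\circ)^2/2}$.

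Let $\lambda=\sqrt{2\log(n/s)}$. Every $q$ with $q_j=\lambda\sigma_j$ on $S$ and $|q_j|\le\lambda$ off $S$ lies in $D^\circ$. Hence
\[
\dist(\xi,D^\circ)^2\le\sum_{j\in S}(\xi_j-\lambda\sigma_j)^2+\sum_{j\notin S}(|\xi_j|-\lambda)_+^2 .
\]
These terms are independent. Completing the square gives $Ee^{\theta(\xi_j-\lambda\sigma_j)^2/2}=\rho\,e^{(\rho^2-1)\lambda^2/2}$. The standard normal density satisfies $\varphi(v+\lambda)\le e^{-\lambda^2/2}\varphi(v)=(s/n)\varphi(v)$ for $v\ge0$, so
\[
Ee^{\theta(|\xi_j|-\lambda)_+^2/2}=1+2\int_0^\infty(e^{\theta v^2/2}-1)\varphi(v+\lambda)\,dv\le1+\frac sn(\rho-1).
\]
The logarithm of the product of these $n$ expectations is therefore at most
\[
s\big[(\rho^2-1)\log(n/s)+\log\rho+\rho-1\big]\le s(\rho^2-1)\log(en/s),
\]
because $\log\rho+\rho-1\le2(\rho-1)\le\rho^2-1$.
\end{proof}

\begin{lemma}\label{subspace}
Let $u,b>0$ with $ub<1$, and put
\[
\rho=\sqrt{\frac{1+u}{1-ub}},\qquad\kappa=(1+u)^{-m/2}e^{u\tau^2(1+1/b)/2}.
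\]
Then $p_d\le\kappa\sum_{j=0}^{d-1}\rho^j\le\kappa\rho^d/(\rho-1)$.
\end{lemma}

\begin{proof}
Since $\kappa\rho^m\ge1$, we may assume $d\le m$. We add one column at a time. Let $G_j$ consist of the first $j$ columns of $A$, and let $M_j=G_j^TG_j-\tau^2I$. Call $M_j$ \emph{good for} $v\in\R^j$ if it is positive definite and $\tau^2v^TM_j^{-1}v\le b\|v\|^2$. By rotation invariance, the probability $\beta_j$ that this fails is the same for every $v\ne0$. Set $\beta_0=0$. Clearly $p_d\le\beta_d$.

For $j<d$, let $a$ be the next column, and put
\[
v=(G_j^TG_j)^{-1/2}G_j^Ta,\qquad X=\|a\|^2-\|v\|^2
\]
($v$ is empty if $j=0$). The entries of $v$ are the coordinates of $a$ along an orthonormal basis of the range of $G_j$. So $G_j$, $v$ and $X$ are independent, $v$ is Gaussian in $\R^j$, and $X\sim\chi^2_{m-j}$. The Schur complement of $M_j$ in $M_{j+1}$ is
\[
\Sigma=\|a\|^2-\tau^2-v^T(M_j+\tau^2I)M_j^{-1}v=X-\tau^2-\tau^2v^TM_j^{-1}v .
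\]
Suppose that $M_j$ is good for $v$ and that $X-b\|v\|^2\ge\tau^2(1+1/b)$. Then $\Sigma\ge\tau^2/b$. So $M_{j+1}$ is positive definite, and the last diagonal entry of its inverse is $1/\Sigma\le b/\tau^2$. In other words, $M_{j+1}$ is good for the last coordinate vector. By Markov's inequality and the formula $Ee^{\theta\chi_j^2/2}=(1-\theta)^{-j/2}$ for $\theta<1$,
\[
\beta_{j+1}-\beta_j\le P\big(X-b\|v\|^2<\tau^2(1+1/b)\big)\le e^{u\tau^2(1+1/b)/2}\,Ee^{-u(X-b\|v\|^2)/2}=\kappa\rho^j .
\]
Sum over $j<d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{recovery}]
Put $c=(1-\alpha)^{-1/2}$, and take $u=c^2-1=\alpha/(1-\alpha)$ and $b=\tau/(cw+u\tau)$. Then $ub<1$ and $\rho^2=c^2+uc\tau/w$. Hence
\[
(\rho^2-1)w^2=uw(w+c\tau),\qquad\tau^2(1+1/b)=c\tau(w+c\tau),
\]
and the three lemmas give
\[
P(\mu(A,D)<\tau)\le\frac{2\kappa}{\rho-1}\,e^{(\rho^2-1)w^2/2}=\frac{2}{\rho-1}\,(1-\alpha)^{m/2}e^{u(w+c\tau)^2/2}.
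\]
By \eqref{short},
\[
u(w+c\tau)^2\le u\max\{1,c^2/2\}(1-\alpha)^2m=m\alpha\max\{1-\alpha,\tfrac12\}\le m(\alpha-\alpha^2/2).
\]
Also $\log(1-\alpha)\le-\alpha-\alpha^2/2$ and $\rho-1\ge c-1\ge\alpha/2$. So the probability is at most $(4/\alpha)e^{-m\alpha^2/2}=4\epsilon/\alpha$.
\end{proof}

\subsection{Simultaneous Perturbation}\label{SP}

Fix a step $\delta>0$ and condition on $A$. Let $K$ and $C$ satisfy
\begin{equation}\label{KC}
\max_{\Delta\in\{\pm1\}^m}\left|\frac{f(x+\delta A^T\Delta)-f(x)}{\delta}-\langle Ag,\Delta\rangle\right|\le K\delta,
\qquad\max_i|\langle a_i,g\rangle|\le C .
\end{equation}
Thus $K\delta$ bounds the Taylor remainder, which is written $O(\delta)$ in \cite{BDS}. Choose a number $t$ and an integer $k$ with
\begin{equation}\label{tk}
t>2mK\delta,\qquad k>\frac{2m^3C^2}{t^2}\log\frac2\epsilon .
\end{equation}
These are the choices made in \cite{BDS}, and as there, they may depend on $A$. Draw independent uniform sign vectors $\Delta^1,\dots,\Delta^k\in\{\pm1\}^m$. The SP measurements and their error are
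\begin{equation}\label{obs}
y_i=\frac1k\sum_{l=1}^k\frac{f(x+\delta A^T\Delta^l)-f(x)}{\delta\Delta_i^l}\quad(1\le i\le m),\qquad\eta=y-Ag .
\end{equation}
They cost $k+1$ function values. The next lemma is the averaging step of \cite{BDS} with a different threshold. It uses Hoeffding's inequality \cite{Hoe}: for independent uniform signs $\varepsilon_j$, reals $c_j$ with $\sum c_j^2\le V$, and $v>0$, one has $P(|\sum c_j\varepsilon_j|\ge v)\le2e^{-v^2/(2V)}$.

\begin{lemma}\label{noise}
$P\big(\|\eta\|\ge t\sqrt{3/m}\ \big|\ A\big)\le2m(\epsilon/2)^{3/2}$.
\end{lemma}

\begin{proof}
By \eqref{KC}, $\eta_i$ differs by at most $K\delta<t/(2m)$ from
\[
Z_i=\frac1k\sum_{l=1}^k\sum_{j\ne i}\langle a_j,g\rangle\,\Delta_i^l\Delta_j^l .
\]
For fixed $i$, the products $\Delta_i^l\Delta_j^l$ are independent uniform signs. Their squared coefficients sum to at most $mC^2/k<t^2/(2m^2\log(2/\epsilon))$. Hence $P(|Z_i|\ge\sqrt{3/2}\,t/m)\le2(\epsilon/2)^{3/2}$. Outside these $m$ events, every $|\eta_i|$ is less than $(\sqrt{3/2}+1/2)\,t/m<\sqrt3\,t/m$.
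\end{proof}

\subsection{Main result}\label{Main}

We state the algorithm of \cite{BDS} with its tolerance $r$ made explicit.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm 1} (Borkar, Dwaracherla and Sahasrabudhe).
\begin{itemize}
\item Draw an $m\times n$ Gaussian matrix $A$.
\item Compute the averaged measurements $y$ of \eqref{obs}.
\item Minimize $\|z\|_1$ subject to $\|Az-y\|\le r$.
\end{itemize}
{\bf Output:} any minimizer $\widetilde{\nabla f}(x)$.
\end{minipage}}
\end{center}

In \cite{BDS} the tolerance is denoted by the error $\eta$ itself. This can be read as $r=\|\eta\|$ or as its bound $r=t$, and the theorem covers both readings.

\begin{theorem}\label{mainthm}
Let $f:\R^n\to\R$ be continuously differentiable, with $\nabla f(x)$ $s$-sparse. Let $\delta,\tau>0$ and $0<\epsilon<1/m$, and assume \eqref{mbound}, \eqref{KC} and \eqref{tk}. Then the following holds with probability at least $1-3\epsilon\sqrt m\ge1-\epsilon m$. We have $\|\eta\|<t\sqrt{3/m}\le t/2$, and for every $r\in[\|\eta\|,t]$, every output of Algorithm 1 satisfies
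\[
\|\widetilde{\nabla f}(x)-\nabla f(x)\|\le\frac{r+\|\eta\|}{\tau}<\frac{2t}{\tau}.
\]
If moreover $r\le t/2$, keeping the $s$ entries of the output that are largest in absolute value gives an $s$-sparse estimate, again with error less than $2t/\tau$.
\end{theorem}

\begin{proof}
Since $w\ge\sqrt2$ and $\epsilon<1/m$, inequality \eqref{short} gives $\sqrt m>\sqrt2+\sqrt{2\log m}$. This yields in turn $m\ge3$, $m\ge9$ and $m\ge12$. In particular $\sqrt{3/m}\le1/2$, $3\sqrt m\le m$ and $\alpha\sqrt m>2$.

By Theorem~\ref{recovery} and Lemma~\ref{noise}, we have both $\mu(A,D)\ge\tau$ and $\|\eta\|<t\sqrt{3/m}$, except with probability at most
\[
4\epsilon/\alpha+m\epsilon\sqrt{\epsilon/2}<2\epsilon\sqrt m+\epsilon\sqrt m .
\]
Suppose both hold, and let $\|\eta\|\le r\le t$. Then $g$ is feasible. So minimizers exist, and by \eqref{descent} each minimizer $z$ has $z-g\in D$. Therefore
\[
\tau\|z-g\|\le\|A(z-g)\|\le\|Az-y\|+\|\eta\|\le r+\|\eta\|<2t .
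\]
Finally, the truncation $z'$ is a nearest $s$-sparse vector to $z$, so $\|z'-z\|\le\|g-z\|$. For $r\le t/2$ this gives $\|z'-g\|\le2\|z-g\|<2t/\tau$.
\end{proof}

\begin{remark}
Finite constants $K$ and $C$ always exist, since \eqref{KC} involves finitely many vectors. The assumption in \cite{BDS} that $\nabla f$ is bounded lets one choose $C$ independently of $x$. If $\nabla f$ is $\Lambda$-Lipschitz, then $K=\frac12\Lambda m\sum_i\|a_i\|^2$ works for every $\delta$.
\end{remark}

\begin{remark}
Theorem 9.20 of \cite{FR} has failure probability $\epsilon$, whereas Theorem~\ref{recovery} has $4\epsilon/\alpha$, so we do not reprove the former verbatim. The allowance $\epsilon m$ in the main theorem absorbs the extra factor, together with the failure probability of the SP step.
\end{remark}

\section{Applications}\label{App}

The tolerance $r=t\sqrt{3/m}$ is admissible in Theorem~\ref{mainthm}. With it, the output $\tilde g$ has error less than
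\[
\gamma=\frac{2t}{\tau}\sqrt{\frac3m}.
\]
This improves the bound of \cite{BDS} by a factor $\sqrt{m/3}$ with the same function evaluations. The gain passes to the pointwise estimates behind the two applications in that paper.

For manifold learning, write $\tilde g\tilde g^T-gg^T=(\tilde g-g)\tilde g^T+g(\tilde g-g)^T$. On the event of the theorem, the gradient outer product at $x$ is thus estimated with Frobenius error at most $\gamma(\gamma+2\|g\|)$. For optimization, on the same event $\langle\tilde g,g\rangle\ge\|g\|(\|g\|-\gamma)$. So $-\tilde g$ is a descent direction whenever $\|g\|>\gamma$.

\section{Concluding remarks}

We have proved the main theorem of \cite{BDS} with its original sample sizes, using only linear algebra, rotation invariance, Gaussian integrals, and the inequalities of Markov and Hoeffding. Lemmas~\ref{faces} and \ref{subspace} use nothing special about the $l_1$ norm. To treat another polyhedral penalty, one only needs to estimate the weights of its cone as in Lemma~\ref{weights}.

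\begin{thebibliography}{99}\small

\bibitem{AB} D. Amelunxen and P. B\"urgisser, Probabilistic analysis of the Grassmann condition number, \emph{Found. Comput. Math.} 15 (2015); arXiv:1112.2603.

\bibitem{AL} D. Amelunxen and M. Lotz, Gordon's inequality and condition numbers in conic optimization, arXiv:1408.3016 (2014).

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014); arXiv:1303.6672.

\bibitem{BSS} A. S. Bandeira, A. Singer and T. Strohmer, \emph{Mathematics of Data Science}, arXiv:2607.11938 (2026), section 15.2.1.

\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, \emph{Constr. Approx.} 28 (2008).

\bibitem{BDS} V. S. Borkar, V. R. Dwaracherla and N. Sahasrabudhe, Gradient estimation with simultaneous perturbation and compressive sensing, \emph{J. Mach. Learn. Res.} 18(161) (2018), 1--27; arXiv:1511.08768. We refer to the arXiv version.

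\bibitem{ZORO} H. Cai, D. McKenzie, W. Yin and Z. Zhang, Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling, \emph{SIAM J. Optim.} 32 (2022); arXiv:2003.13001.

\bibitem{CR} E. Cand\`es and B. Recht, Simple bounds for recovering low-complexity models, \emph{Math. Program.} 141 (2013).

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, \emph{Found. Comput. Math.} 12 (2012); arXiv:1012.0621.

\bibitem{DT} D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009).

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317, Springer, 1988.

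\bibitem{Hoe} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963).

\bibitem{MT} M. B. McCoy and J. A. Tropp, From Steiner formulas for cones to concentration of intrinsic volumes, \emph{Discrete Comput. Geom.} 51 (2014); arXiv:1308.5265.

\bibitem{GraCe} R. Qiu and H. Tong, Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization, \emph{Proc. ICML}, PMLR 235 (2024); arXiv:2405.16805.

\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61 (2008).

\bibitem{ST} A. Seeger and M. Torki, On eigenvalues induced by a cone constraint, \emph{Linear Algebra Appl.} 372 (2003).

\bibitem{Sil} J. W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, \emph{Ann. Probab.} 13 (1985).

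\bibitem{Spall} J. C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, \emph{IEEE Trans. Automat. Control} 37 (1992).

\bibitem{Stojnic} M. Stojnic, Various thresholds for $\ell_1$-optimization in compressed sensing, arXiv:0907.3666 (2009).

\end{thebibliography}

\end{document}
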